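# An Iterated Logarithm Test for Two-point Rules in Optimal Stopping of One-dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a constant discount rate, the value of an optimal stopping problem for a one-dimensional diffusion is the supremum of the rewards earned by two-point hitting rules. This paper considers a time-dependent, eventually monotone rate $\rho(t)$ with limit $\alpha$. It determines when two-point rules still earn a fixed fraction of the value, uniformly over non-explosive diffusions and non-negative terminal rewards. For $0<\alpha<\infty$ the answer is an integral test whose borderline is $|\rho(t)-\alpha|\asymp(t\log\log t)^{-1/2}$. The critical constant of the test gives the exact limit of the worst-case ratio as the starting date tends to infinity. For $\alpha=0$ the ratio is finite exactly when $\rho$ is integrable, and for $\alpha=\infty$ it is infinite. The upper bound combines the linear programming constraints belonging to neighbouring constant rates.

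**Keywords.** optimal stopping, non-exponential discounting, two-point hitting rule, duality, law of the iterated logarithm

**MSC Classification.** Primary: 60G40. Secondary: 60J60, 60F15

## 1 Introduction

Helmes and Stockbridge [11] imbed the optimal stopping of a one-dimensional diffusion in a linear program (LP), reduce it to the constraints supplied by two harmonic functions, and conclude by duality that it suffices to stop at one of two fixed levels. Their argument requires a constant discount rate. This paper asks how much of the conclusion survives when the rate depends on time.

Let $X$ solve
$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t),\qquad X(0)=x\in(x_l,x_r),$$
and let $A$ be its generator. Throughout, $\mu$ and $\sigma$ are continuous, $\sigma>0$, and $X$ does not reach $x_l$ or $x_r$ in finite time. A reward is a Borel function $g:(x_l,x_r)\to[0,\infty)$. For a discount function $D$ and a stopping time $\tau$, set
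$$J(\tau;x)=E[D(\tau)g(X(\tau))],\qquad V(x)=\sup_\tau J(\tau;x).$$
Such expectations are always taken over $\{\tau<\infty\}$. The function $D$ may describe the time preference of a decision maker who commits to a rule, an uncertain interest rate, or the survival probability of an independent deadline.

Let $\tau_y$ be the hitting time of $y$, with $\tau_{x_l}=\tau_{x_r}=\infty$, and let $\tau_{a,b}=\tau_a\wedge\tau_b$. Then
$$J^*(x)=\sup\{J(\tau_{a,b};x):x_l\le a\le x\le b\le x_r\}$$
is the most that can be earned with a closed stopping region that does not change over time. Let $\Gamma_X(D)\in[1,\infty]$ be the least constant such that $V(x)\le\Gamma_X(D)J^*(x)$ for all $x$ and $g$, and define
$$\Gamma(D)=\sup_X\Gamma_X(D).$$
We write $\Gamma_W$ when $X$ is standard Brownian motion. Directly from the definition,
$$k_1\widehat D\le D\le k_2\widehat D\quad\Longrightarrow\quad\Gamma(D)\le(k_2/k_1)\,\Gamma(\widehat D).\tag{1.1}$$

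Suppose $D(t)=\exp(-\int_0^t\rho)$, where $\rho\ge0$ is locally bounded and eventually monotone with limit $\alpha\in(0,\infty)$. The main result, Theorem 4.5, shows that $\Gamma(D)$ is finite if and only if
$$\int^\infty\exp\Big(-\frac{c^2}{2t\,(\rho(t)-\alpha)^2}\Big)\frac{dt}{t}<\infty\quad\text{for some }c>0.\tag{1.2}$$
Let $\kappa$ be the infimum of these $c$, and let $D_s(t)=D(s+t)/D(s)$ be the discount function of a problem begun at date $s$. Then
$$\lim_{s\to\infty}\Gamma(D_s)=e^{\kappa/\sqrt\alpha},\qquad\lim_{s\to\infty}\Gamma_W(D_s)=e^{\kappa/\sqrt{2\alpha}}.$$
The test allows $e^{\alpha t}D(t)$ to grow or decay like $\exp(\pm t^\gamma)$ for any $\gamma<1/2$, which is far outside the reach of (1.1). When the test fails, there is a reward for Brownian motion with $J^*(0)=1$ and $V(0)=\infty$. The theorem also settles the cases $\alpha=0$ and $\alpha=\infty$.

For constant rates, the sufficiency of two-point rules also comes out of the work of Salminen [17], Beibel and Lerche [2], Dayanik and Karatzas [7] and Lamberton and Zervos [15]. For other discount functions the optimal boundary generally moves with time, as in the explicit solution of Shepp [18]. Huang and Nguyen-Huu [12] and Ebert, Wei and Zhou [8] study equilibrium rules for decision makers who cannot commit. Broadie and Detemple [4] use constant exercise levels to bound American option prices from below.

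The closest worst-case results that we know concern independent, identically distributed observations. Alijani et al. [1] and Giambartolomei, Mallmann-Trenn and Saona [10] identify classes of random horizons for which one threshold earns a fixed fraction of a prophet's reward. Kim and Perchet [14] obtain sharp guarantees for single-quantile rules under discounting in phases. We are not aware of an earlier study of $\Gamma(D)$ for non-exponential $D$.

Several tools are borrowed. Christensen [5] majorizes time-dependent rewards by combinations of space-time harmonic functions. Mixing exponential supermartingales to obtain iterated logarithm bounds is the method of Darling and Robbins [6] and Robbins and Siegmund [16]. One of our lower bounds adapts the classical proof of the law of the iterated logarithm.

Section 2 recalls duality for a constant rate and compares different rates, uniformly over diffusions. Section 3 uses this comparison to build dual functions for a variable rate. Section 4 constructs stopping rules that match the resulting bound and proves the main theorem. Examples follow in Section 5.

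## 2 Constant Rates and Hitting Time Analysis

### 2.1 The Restricted Dual LP

Fix $x$. For $\beta>0$, let $\phi_\beta$ and $\psi_\beta$ be the decreasing and increasing fundamental solutions of $Av=\beta v$, normalized to equal $1$ at $x$. Put $\chi_\beta=\phi_\beta\vee\psi_\beta$. By [3, II.10], $E_z[e^{-\beta\tau_y}]$ equals $\psi_\beta(z)/\psi_\beta(y)$ for $z\le y$ and $\phi_\beta(z)/\phi_\beta(y)$ for $z\ge y$. In particular,
$$E[e^{-\beta\tau_y}]=1/\chi_\beta(y).\tag{2.1}$$
Since non-negative local martingales are supermartingales, every stopping time satisfies
$$E[e^{-\beta\tau}\phi_\beta(X(\tau))]\le1,\qquad E[e^{-\beta\tau}\psi_\beta(X(\tau))]\le1.\tag{2.2}$$
These are the harmonic constraints of the auxiliary LP in [11], in inequality form. The next statement is essentially [11, Theorem 4.6]. We include a proof because we need it without regularity assumptions on $g$.

**Proposition 2.1** *Let $D(t)=e^{-\beta t}$ with $\beta>0$, and suppose $J^*=J^*(x)<\infty$. Then $g\le J^*\chi_\beta$, and there are $c_1,c_2\ge0$ with $c_1+c_2=J^*$ and $g\le c_1\phi_\beta+c_2\psi_\beta$. Consequently $V(x)=J^*$.*

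*Proof.* The first claim follows from (2.1). Let $h_k=(J^*-k)\phi_\beta+k\psi_\beta$. For $b>x$, the inequality $h_k(b)\ge g(b)$ is equivalent to $k\ge k_b$ for a number $k_b\le J^*$. For $a<x$, the inequality $h_k(a)\ge g(a)$ is equivalent to $k\le k_a$ for a number $k_a\ge0$. If $k_a<k<k_b$, then
$$J^*=E[e^{-\beta\tau_{a,b}}h_k(X(\tau_{a,b}))]<J(\tau_{a,b};x),$$
which is impossible. Hence $k=0\vee\sup_{b>x}k_b$ lies in $[0,J^*]$ and gives $h_k\ge g$. The last claim follows from (2.2). $\square$

### 2.2 Comparison of Neighbouring Rates

The next inequality compares the Laplace transform of an exponentially tilted hitting time with that of a gamma distribution. It is in the spirit of Kent's representations of diffusion hitting times by exponential variables [13], but needs no spectral theory.

**Proposition 2.2** *For each $\alpha>0$ there is a Borel function $m:(x_l,x_r)\to[0,\infty)$ such that*
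$$\chi_\beta(y)\ge\Big(1\wedge\frac\beta\alpha\Big)\Big(\frac\beta\alpha\Big)^{\alpha m(y)}\chi_\alpha(y)\qquad\text{for all }y\text{ and all }\beta>0.$$

*Proof.* By reflection it suffices to treat $y\ge x$. Put $p(y)=\exp\int_x^y2\mu/\sigma^2$ and $q=2p/\sigma^2$, and define
$$S(y)=\int_x^y\frac{dz}{p(z)},\qquad Uv(y)=\int_x^y\frac1{p(z)}\int_x^zq(\xi)v(\xi)\,d\xi\,dz.$$
Let $\omega_\beta=\psi_\beta'(x)\ge0$. Integrating $(p\psi_\beta')'=\beta q\psi_\beta$ twice gives $\psi_\beta=1+\omega_\beta S+\beta U\psi_\beta$. On a compact interval the norm of $U^n$ is at most $C^n/(2n)!$, so
$$\psi_\beta=\sum_{n\ge0}\beta^nU^n(1+\omega_\beta S).$$

Set $\gamma=1\wedge(\beta/\alpha)$. We have $1-e^{-\beta t}\ge\gamma(1-e^{-\alpha t})$ for $t\in[0,\infty]$, and
$$\omega_\beta=\lim_{h\downarrow0}h^{-1}\big(1-E_{x-h}[e^{-\beta\tau_x}]\big).$$
Thus $\omega_\beta\ge\gamma\omega_\alpha$, and so $1+\omega_\beta S\ge\gamma(1+\omega_\alpha S)$.

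The numbers $\pi_n(y)=\alpha^nU^n(1+\omega_\alpha S)(y)/\psi_\alpha(y)$ form a probability distribution on the non-negative integers. Denote its mean, which is finite, by $\alpha m(y)$. Positivity of $U$ and Jensen's inequality give
$$\frac{\psi_\beta(y)}{\psi_\alpha(y)}\ge\gamma\sum_n\pi_n(y)\Big(\frac\beta\alpha\Big)^n\ge\gamma\Big(\frac\beta\alpha\Big)^{\alpha m(y)}.\qquad\square$$

For $0<r\le1/\alpha$ and $|\lambda|\le\alpha/2$, define
$$H_\lambda(t,u)=\exp\Big\{\lambda(u-t)-\frac{r\lambda^2u}{2(1-|\lambda|/\alpha)}\Big\}.$$

**Corollary 2.3** *With $r=1/\alpha$, every diffusion satisfies*
$$H_\lambda(s+t,s+m(y))\le2e^{-\lambda t}\,\frac{\chi_{\alpha+\lambda}(y)}{\chi_\alpha(y)},\qquad s,t\ge0,\quad|\lambda|\le\alpha/2.\tag{2.3}$$
*Standard Brownian motion satisfies (2.3) with $r=1/(2\alpha)$ and $m(y)=|y-x|/\sqrt{2\alpha}$.*

*Proof.* The left side is non-increasing in $s$, so take $s=0$. Put $z=\lambda/\alpha$. The first claim follows from Proposition 2.2 and $\log(1+z)\ge z-z^2/(2(1-|z|))$. The second follows from $\chi_\beta(y)=e^{\sqrt{2\beta}|y-x|}$ and $\sqrt{1+z}\ge1+z/2-z^2/(8(1-|z|))$. $\square$

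## 3 Dual Functions and the Upper Bound

The following assumption is in force in Sections 3 and 4.

**Condition 3.1** *$D(t)=\exp(-\int_0^t\rho(u)\,du)$, where $\rho\ge0$ is Borel, locally bounded and has a limit $\alpha\in[0,\infty]$ at infinity.*

When $\alpha<\infty$, put $\delta(t)=\sup_{u\ge t}|\rho(u)-\alpha|$ and
$$\kappa=\inf\Big\{c>0:\int_1^\infty\exp\Big(-\frac{c^2}{2t\,\delta(t)^2}\Big)\frac{dt}t<\infty\Big\}.\tag{3.1}$$
The integrand is $0$ where $\delta=0$, and $\inf\emptyset=\infty$. For eventually monotone $\rho$ we have $\delta(t)=|\rho(t)-\alpha|$ for large $t$, so (3.1) agrees with (1.2). Since $(s+t)/t\to1$, the functions $D$ and $D_s$ have the same $\kappa$.

Set
$$f(t)=\alpha t+\log D(t),\qquad\Delta(t,u)=\Big|\int_u^t\delta\Big|,\qquad\bar\delta(u)=\frac1u\int_0^u\delta.$$
Because $\delta$ is non-increasing,
$$|f(t)-f(u)|\le\Delta(t,u)\le\bar\delta(u)\,|t-u|,\qquad t\ge0,\ u>0.\tag{3.2}$$

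The plan is to evaluate $f$ at the typical arrival date $s+m(y)$ in place of the actual date. This produces a problem with constant rate $\alpha$. The next proposition bounds the error by functions which (2.3) converts into the constraints (2.2) at nearby rates.

**Proposition 3.2** *Suppose $0<\alpha<\infty$ and $\kappa<\infty$.*

*(a) $\sqrt t\,\delta(t)\to0$ and $\sqrt t\,\bar\delta(t)\to0$ as $t\to\infty$.*

*(b) Let $0<r\le1/\alpha$, $c>\kappa\sqrt r$ and $\epsilon>0$. For every sufficiently large $s$ there are countably many $\lambda_i\in[-\alpha/2,\alpha/2]$ and $w_i>0$ with $\sum_iw_i\le\epsilon$ such that*
$$e^{\Delta(t,u)}\le e^c+\sum_iw_iH_{\lambda_i}(t,u)\qquad\text{for all }t,u\ge s.\tag{3.3}$$

*Proof.* Replacing $\delta$ by $\delta\vee(1+t)^{-3/4}$ leaves $\kappa$ unchanged and strengthens both claims, so assume $\delta(t)\ge(1+t)^{-3/4}$. Choose $\theta\in(1,2)$ so that $c_0^2:=(2-\theta)\theta^{-3}c^2/r>\kappa^2$. Define
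$$d_k=\delta(\theta^{k-1}),\qquad\ell_k=\frac{c^2}{2r\theta^{k+1}d_k^2},\qquad\lambda_k=\frac{c}{r\theta^{k+1}d_k},\qquad w_k=e^{c-(2-\theta)\ell_k}.$$
For $v\in[\theta^{k-2},\theta^{k-1}]$ we have $v\delta(v)^2\ge\theta^{k-2}d_k^2$, and hence $(2-\theta)\ell_k\ge c_0^2/(2v\delta(v)^2)$. By (3.1), $\sum_kw_k<\infty$. In particular $\ell_k\to\infty$. Since $\delta$ is monotone, this gives $\sqrt t\,\delta(t)\to0$, and averaging gives the rest of (a).

The lower bound on $\delta$ implies $\lambda_k\to0$, while $\lambda_k/d_k=2\ell_k/c\to\infty$. Take $s$ so large that
$$\lambda_k\ge d_k\quad\text{and}\quad(1-\lambda_k/\alpha)\ge1/\theta\qquad\text{whenever }\theta^{k+1}>s.$$
Let $t,u\ge s$, and choose $k$ with $\theta^k\le u<\theta^{k+1}$.

*Case (i): $t\ge u/\theta$.* Put $z=|t-u|$, so that $\Delta(t,u)\le d_kz$. If $d_kz\le c$, the term $e^c$ in (3.3) suffices. Otherwise let $\lambda=\pm\lambda_k$ have the sign of $u-t$. Then
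$$\log H_\lambda(t,u)\ge\lambda_kz-\theta\ell_k\ge d_kz+(\lambda_k-d_k)\frac c{d_k}-\theta\ell_k=d_kz-c+(2-\theta)\ell_k.$$
Thus $e^{\Delta(t,u)}\le w_kH_\lambda(t,u)$.

*Case (ii): $t<u/\theta$.* Put $\eta=1-1/\theta$ and $\lambda_*=\alpha\eta/2$. Then
$$\log H_{\lambda_*}(t,u)\ge u(\lambda_*\eta-\lambda_*^2/\alpha)=u\alpha\eta^2/4.$$
For large $s$ we have $\Delta(t,u)\le u\,\delta(s)\le u\alpha\eta^2/8$. Hence $e^{\Delta(t,u)}\le w_*H_{\lambda_*}(t,u)$ with $w_*=e^{-s\alpha\eta^2/8}$.

The pair $(\lambda_*,w_*)$ and the pairs $(\pm\lambda_k,w_k)$ with $\theta^{k+1}>s$ therefore satisfy (3.3). Their total weight tends to $0$ as $s\to\infty$. $\square$

The upper bound does not require $\rho$ to be monotone.

**Theorem 3.3** *If $0<\alpha<\infty$ and $\kappa<\infty$, then $\Gamma(D)<\infty$ and*
$$\limsup_{s\to\infty}\Gamma(D_s)\le e^{\kappa/\sqrt\alpha},\qquad\limsup_{s\to\infty}\Gamma_W(D_s)\le e^{\kappa/\sqrt{2\alpha}}.$$

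*Proof.* Take $r=1/\alpha$ for general diffusions and $r=1/(2\alpha)$ for Brownian motion. Fix $c>\kappa\sqrt r$ and $\epsilon\in(0,1)$. Let $s\ge4/\alpha$ be so large that (3.3) holds and
$$4e\,\bar\delta(u)\sqrt{u/\alpha}\le\epsilon\qquad\text{for all }u\ge s.\tag{3.4}$$
These requirements do not involve $X$, $x$ or $g$.

Consider a problem with discount function $D_s$ and $J^*=J^*(x)<\infty$. Define $u(y)=s+m(y)$ and $\tilde g(y)=e^{f(u(y))-f(s)}g(y)$, so that
$$D_s(t)g(y)=e^{-\alpha t}\tilde g(y)\,e^{f(s+t)-f(u(y))}.\tag{3.5}$$
Let $\tilde J$ and $\tilde J^*$ refer to the reward $\tilde g$ and the constant rate $\alpha$.

*Step 1: comparison of two-point rules.* Fix $y$ and write $u=u(y)$. By (2.1), $\chi_\alpha(y)e^{-\alpha\tau_y}$ is a probability density. Let $\tilde E$ denote the corresponding expectation. Then (2.3) and (2.1) give $\tilde E[H_\lambda(s+\tau_y,u)]\le2$.

For $\lambda=\pm\sqrt{\alpha/u}$ we have $|\lambda|\le\alpha/2$, and the quadratic term in the exponent of $H_\lambda$ is at most $1$. Therefore
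$$\sqrt{\alpha/u}\;\tilde E|\tau_y-m(y)|\le\tilde E\exp\big(\sqrt{\alpha/u}\,|\tau_y-m(y)|\big)\le4e.$$
By (3.2) and (3.4), $\tilde E[\Delta(s+\tau_y,u)]\le\epsilon$. Using (3.5) and $1-e^{-z}\le z$, we obtain
$$E\Big[\big(e^{-\alpha\tau_y}\tilde g(y)-D_s(\tau_y)g(y)\big)^+\Big]\le\epsilon\,\frac{\tilde g(y)}{\chi_\alpha(y)}.\tag{3.6}$$
In particular, $(1-\epsilon)\tilde g(y)/\chi_\alpha(y)\le J(\tau_y;x)\le J^*$. Applying (3.6) at the two levels of $\tau_{a,b}$ now gives $\tilde J(\tau_{a,b};x)\le J(\tau_{a,b};x)+2\epsilon J^*/(1-\epsilon)$. Hence
$$\tilde J^*\le\frac{1+\epsilon}{1-\epsilon}\,J^*.\tag{3.7}$$

*Step 2: a dual function.* Proposition 2.1 gives $\tilde g\le\tilde J^*\chi_\alpha$ and $\tilde g\le c_1\phi_\alpha+c_2\psi_\alpha$, where $c_1,c_2\ge0$ and $c_1+c_2=\tilde J^*$. Put $\beta_i=\alpha+\lambda_i$. Combining (3.5), (3.3) and (2.3) yields, for all $t$ and $y$,
$$D_s(t)g(y)\le e^ce^{-\alpha t}\big(c_1\phi_\alpha+c_2\psi_\alpha\big)(y)+2\tilde J^*\sum_iw_ie^{-\beta_it}\big(\phi_{\beta_i}+\psi_{\beta_i}\big)(y).$$
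Evaluate this at $(\tau,X(\tau))$ and use (2.2) and (3.7). The result is
$$\Gamma_X(D_s)\le(e^c+4\epsilon)\,\frac{1+\epsilon}{1-\epsilon}.$$
This proves both asymptotic bounds. Finally, $\rho$ is bounded, so for fixed $s$ the ratio $D_s/D$ is bounded away from $0$ and $\infty$. By (1.1), $\Gamma(D)<\infty$. $\square$

## 4 Adaptive Choice of the Level and Sharpness

### 4.1 A Reward that Equalizes the Hitting Rules

All lower bounds use driftless diffusions $dX=\sigma(X)\,dW$ on $\mathbb R$, started at $0$. These are non-explosive and hit every level. The reward is the non-decreasing function
$$g(y)=\frac{I_{[0,\infty)}(y)}{E[D(\tau_y)]}.\tag{4.1}$$
Every $\tau_b$ with $b\ge0$ earns $1$, and a lower stopping level cannot increase this amount. Thus $J^*(0)=1$.

For $b>0$, define the probability measure $Q_b(F)=E[D(\tau_b);F]/E[D(\tau_b)]$. Given levels $0<b_1<b_2<\cdots$ and disjoint events $F_j\in\mathcal F_{\tau_{b_j}}$, the rule that stops at $\tau_{b_j}$ on $F_j$ shows that
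$$V(0)\ge\sum_jQ_{b_j}(F_j).\tag{4.2}$$
For $0<y<b$ and $F\in\mathcal F_{\tau_y}$, the strong Markov property gives
$$Q_b(F)=\frac{E[h_b(\tau_y);F]}{E[h_b(\tau_y)]},\qquad\text{where }h_b(t)=E_y[D(t+\tau_b)].\tag{4.3}$$

We first observe that exact optimality for all rewards forces a constant rate.

**Proposition 4.1** *If $\Gamma_W(D)=1$, then $D$ is exponential or constant.*

*Proof.* Let $X=W$. By (4.2), $Q_y(F)+Q_b(F^c)\le1$ for $0<y<b$ and $F\in\mathcal F_{\tau_y}$. Applying this also to $F^c$ shows that $Q_y=Q_b$ on $\mathcal F_{\tau_y}$. Since $\tau_y$ has a positive density, (4.3) and continuity imply $h_b(t)=h_b(0)D(t)$ for all $t\ge0$. With $z=b-y$, this reads
$$\int_0^\infty\big(D(t+u)-D(t)D(u)\big)u^{-3/2}e^{-z^2/(2u)}\,du=0\qquad\text{for all }z>0.$$
Uniqueness of Laplace transforms in the variable $1/u$ gives $D(t+u)=D(t)D(u)$. $\square$

### 4.2 The Iterated Logarithm Bound

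In this subsection $0<\alpha<\infty$, $\rho$ is monotone on $[t_0,\infty)$, and $\sigma$ has period $1$. Then $f'=\varsigma\delta$ almost everywhere on $[t_0,\infty)$ for a fixed sign $\varsigma\in\{-1,1\}$, and the hitting times $\tau_1,\tau_2,\dots$ of the positive integers form a random walk.

Let $\tilde P$ be the law of the random walk whose increments have the tilted distribution $e^{-\alpha t}P(\tau_1\in dt)/E[e^{-\alpha\tau_1}]$. These increments have a finite moment generating function near $0$. Their mean is $m_0$ and their variance is $rm_0$, where
$$K(\beta)=-\log E[e^{-\beta\tau_1}],\qquad m_0=K'(\alpha),\qquad r=-K''(\alpha)/K'(\alpha).\tag{4.4}$$
Put
$$Y_n=\varsigma(\tau_n-nm_0),\qquad Z_n=e^{f(\tau_n)}/\tilde E[e^{f(\tau_n)}].$$
For events $F$ determined by $\tau_1,\dots,\tau_n$, we have $Q_n(F)=\tilde E[Z_n;F]$.

**Proposition 4.2** *In this setting, if $\sqrt t\,\delta(t)$ is bounded, then the reward (4.1) satisfies $V(0)\ge e^{\kappa\sqrt r}$. The case $\kappa=\infty$ is included.*

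*Proof.* We may assume $\kappa>0$, so that $\delta>0$ everywhere.

*Step 1: the denominator of $Z_n$.* By (3.2),
$$f(\tau_n)-f(nm_0)\le\xi_n|Y_n|/\sqrt n,\qquad\xi_n=\sqrt n\,\bar\delta(nm_0).$$
The sequence $\xi_n$ is bounded. For each fixed $\xi$, the expectations $\tilde E[e^{\pm\xi Y_n/\sqrt n}]$ converge to a finite limit. Hence
$$C:=1\vee\limsup_n\tilde E[e^{f(\tau_n)-f(nm_0)}]<\infty.$$
If $\kappa<\infty$, then $\xi_n\to0$ by Proposition 3.2(a). For large $n$, Jensen's inequality then bounds the last expectation by $(\tilde E[e^{|Y_n|/\sqrt n}])^{\xi_n}$, so $C=1$.

*Step 2: the numerator.* Fix $0<c<\kappa\sqrt r$. We claim that, $\tilde P$-almost surely,
$$f(\tau_n)-f(nm_0)\ge c\quad\text{for infinitely many }n.\tag{4.5}$$
Choose $c_0\in(0,\kappa)$ and $\theta>1$ with $\gamma:=rc_0^2/(\theta^4c^2)>1$. Set
$$N_j=\lfloor\theta^j\rfloor,\qquad t_j=\theta m_0N_j,\qquad d_j=\delta(t_j),\qquad z_j=\frac c{d_j}\sqrt{\frac\theta{rm_0N_j}}.$$
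For large $j$ and $t\in[t_j,t_{j+1}]$ we have $t\delta(t)^2\le\theta^3m_0N_jd_j^2$. The integral in (3.1) diverges at $c_0$, so $\sum_je^{-\gamma z_j^2/2}=\infty$. Since $\gamma>1$, it follows that $\sum_j\bar\Phi(z_j)=\infty$, where $\bar\Phi$ is the standard normal tail.

Choose an integer $L$ such that $N_j-N_{j-L}\ge N_j/\theta$ for large $j$, and define
$$F_j=\{Y_{N_j}-Y_{N_{j-L}}\ge c/d_j\},\qquad G_j=\{Y_{N_{j-L}}\ge0\}.$$
By the Berry–Esseen theorem [9, XVI.5], the normal approximation for a sum of $N$ increments has uniform error $O(N^{-1/2})$. Thus $\tilde P(F_j)\ge\bar\Phi(z_j)-O(N_j^{-1/2})$, and $\sum_j\tilde P(F_j)$ diverges along some residue class modulo $L$. The events $F_j$ in this class are independent, so infinitely many occur almost surely.

For large $j$, the event $G_j$ has probability at least $1/3$ and is independent of $(F_j,F_{j+L},\dots)$. Take any finite set of large indices in the class, and decompose according to the last $F_j$ that occurs. This gives
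$$\tilde P\Big(\bigcup_j(F_j\cap G_j)\Big)\ge\frac13\,\tilde P\Big(\bigcup_jF_j\Big).$$
Therefore $Y_{N_j}\ge c/d_j$ infinitely often with probability at least $1/3$. By the Hewitt–Savage zero-one law, this probability is $1$.

By the strong law, $\tau_{N_j}$ and $N_jm_0$ eventually lie in $[t_0,t_j]$, where $\delta\ge d_j$. For such $j$, the inequality $Y_{N_j}\ge c/d_j$ implies $f(\tau_{N_j})-f(N_jm_0)\ge c$. This proves (4.5).

*Step 3: the stopping rule.* Let $0<z<e^c/C$. By Steps 1 and 2, $n^*=\inf\{n\ge1:Z_n\ge z\}$ is $\tilde P$-almost surely finite. By (4.2),
$$V(0)\ge\sum_n\tilde E[Z_n;\,n^*=n]\ge z.$$
Let $z\uparrow e^c/C$ and then $c\uparrow\kappa\sqrt r$. $\square$

### 4.3 Rules with Infinite Reward

When $\rho$ converges still more slowly, the measures $Q_b$ at distant levels can be told apart. A single rule then collects a fixed amount at each of infinitely many levels.

**Proposition 4.3** *Suppose that for every $\epsilon>0$ there are arbitrarily large $y$ and events $F\in\mathcal F_{\tau_y}$ with*
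$$Q_y(F)\ge\tfrac12,\qquad\limsup_{b\to\infty}Q_b(F)<\epsilon.$$
*Then the reward (4.1) has $V(0)=\infty$.*

*Proof.* Choose inductively $b_1<b_2<\cdots$ and $F_j\in\mathcal F_{\tau_{b_j}}$ such that $Q_{b_j}(F_j)\ge1/2$ and $Q_b(F_j)<2^{-j-2}$ for all $b\ge b_{j+1}$. The disjoint events $F_j\setminus\bigcup_{i<j}F_i$ have $Q_{b_j}$-probability at least $1/4$. Apply (4.2). $\square$

**Proposition 4.4** *Suppose $0<\sigma\le1$ and $\sigma=1$ on $[-1,\infty)$, and fix $y>0$.*

*(a) If $\alpha<\infty$, then $\lim_{b\to\infty}Q_b(F)=E[e^{-\alpha\tau_y};F]/E[e^{-\alpha\tau_y}]$ for every $F\in\mathcal F_{\tau_y}$.*

*(b) If $\alpha=\infty$, then $\lim_{b\to\infty}Q_b(\tau_y>t)=0$ for every $t>0$.*

*Proof.* The process is a slowed Brownian motion, and it is not slowed before $\tau_{-1}$. For $u>0$ and $b>y$, the reflection principle gives
$$P_y(\tau_b\le u)\le2\bar\Phi\Big(\frac{b-y}{\sqrt u}\Big),\qquad P_y(\tau_b\le2u)\ge\bar\Phi\Big(\frac{b-y}{\sqrt{2u}}\Big)-\bar\Phi\Big(\frac{b+y+2}{\sqrt{2u}}\Big).$$
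Hence, for fixed $t\ge0$ and $u>0$,
$$\frac{E_y[D(t+\tau_b);\tau_b\le u]}{h_b(t)}\le\frac{P_y(\tau_b\le u)}{D(t+2u)\,P_y(\tau_b\le2u)}\longrightarrow0\qquad(b\to\infty).$$
For $t'>t$, the ratio $h_b(t')/h_b(t)$ is the average of $D(t'+\tau_b)/D(t+\tau_b)\in[0,1]$ with weight $D(t+\tau_b)$. We have just shown that this weight escapes to $\tau_b=\infty$. Since $\rho\to\alpha$, it follows that $h_b(t')/h_b(t)\to e^{-\alpha(t'-t)}$.

Part (a) follows by dividing the numerator and denominator of (4.3) by $h_b(0)$ and using dominated convergence. For (b), monotonicity of $h_b$ gives
$$Q_b(\tau_y>t)\le\frac{h_b(t)}{P(\tau_y\le t/2)\,h_b(t/2)}\longrightarrow0.\qquad\square$$

### 4.4 The Classification

**Theorem 4.5** *Let $D$ satisfy Condition 3.1.*

*(a) If $\alpha=0$, then $\Gamma(D)<\infty$ if and only if $D(\infty)>0$. In that case $\Gamma(D)\le1/D(\infty)$.*

*(b) If $0<\alpha<\infty$ and $\rho$ is eventually monotone, then the statements $\Gamma(D)<\infty$, $\Gamma_W(D)<\infty$ and $\kappa<\infty$ are equivalent. Moreover,*
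$$\Gamma(D)\ge\lim_{s\to\infty}\Gamma(D_s)=e^{\kappa/\sqrt\alpha},\qquad\Gamma_W(D)\ge\lim_{s\to\infty}\Gamma_W(D_s)=e^{\kappa/\sqrt{2\alpha}}.$$

*(c) If $\alpha=\infty$, then $\Gamma(D)=\Gamma_W(D)=\infty$.*

*Whenever the ratio in (a)–(c) is infinite, a single diffusion and a single non-decreasing reward have $J^*(0)=1$ and $V(0)=\infty$. In (b) and (c), this diffusion can be standard Brownian motion.*

*Proof.* *Case (a).* Suppose first that $D(\infty)>0$. For any diffusion, reward and stopping time, Proposition 2.1 gives
$$E[e^{-\beta\tau}g(X(\tau))]\le\sup_{a,b}E[g(X(\tau_{a,b}))]\le J^*(x)/D(\infty).$$
Letting $\beta\downarrow0$ and using $D\le1$ proves the bound.

Now suppose $D(\infty)=0$. We construct a continuous $\sigma$ with values in $(0,1]$, beginning with $\sigma=1$ on $[-1,\infty)$. Once $\sigma$ is defined on $[-k,\infty)$, it determines
$$u_k=E[D(\tau_{k^2});\,\tau_{k^2}<\tau_{-k}]>0.$$
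Extend $\sigma$ to $[-k-1,-k]$, making it so small on the middle third of this interval that $E[D(\tau_{-k-1})]\le u_k/2$. To see that this is possible, represent $\tau_{-k-1}$ as the integral of $\sigma^{-2}$ along a Brownian path run until it hits $-k-1$. That path spends positive time in the middle third, and $D(\infty)=0$.

For the resulting diffusion, let $F_k=\{\tau_{k^2}<\tau_{-k-1}\}$. Then
$$Q_{k^2}(F_k^c)\le E[D(\tau_{-k-1})]/u_k\le1/2.$$
By Proposition 4.4(a), $\lim_bQ_b(F_k)=P(F_k)=(k+1)/(k^2+k+1)$, which tends to $0$. Proposition 4.3 gives $V(0)=\infty$.

*Case (b).* Theorem 3.3 supplies the upper bounds. Since $D_s$ has the same $\alpha$ and $\kappa$ as $D$, it remains to prove $\Gamma(D)\ge e^{\kappa/\sqrt\alpha}$ and $\Gamma_W(D)\ge e^{\kappa/\sqrt{2\alpha}}$.

(i) Suppose $\sqrt t\,\delta(t)$ is bounded. For Brownian motion $K(\beta)=\sqrt{2\beta}$, so $r=1/(2\alpha)$. Proposition 4.2 gives the second inequality, with $V(0)=\infty$ if $\kappa=\infty$. For the first inequality, it suffices to find periodic $\sigma$ for which $r$ in (4.4) approaches $1/\alpha$.

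Let $\Lambda(y)$ be the occupation density at $y$ of a Brownian path run until it hits $1$. It is almost surely continuous with compact support, and $\tau_1$ has the law of $\int\Lambda(y)\sigma^{-2}(y)\,dy$. Fix $M>0$. Choose smooth, positive functions $\sigma$ of period $1$ so that the measures $\sigma^{-2}(y)\,dy$ converge vaguely to the measure with mass $M$ at each integer. Then $\tau_1$ converges in law to $T=M\sum_{k\in\mathbb Z}\Lambda(k)$. The quantities in (4.4) converge as well, because $t^je^{-\alpha t}$ is bounded and continuous for $j=0,1,2$.

The local time accumulated at an integer before the path reaches a neighbouring integer is exponential with mean $1$. By symmetry it is independent of the neighbour reached. Conditioning on the first such step shows that $z=E[e^{-\beta T}]$ satisfies
$$z=\frac1{1+M\beta}\cdot\frac{1+z^2}2.$$
For $K=-\log z$, this says $\cosh K(\beta)=1+M\beta$. Therefore
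$$-\frac{K''(\alpha)}{K'(\alpha)}=\frac{1+M\alpha}{\alpha(2+M\alpha)},$$
which tends to $1/\alpha$ as $M\to\infty$.

(ii) Suppose $\sqrt t\,\delta(t)$ is unbounded, so that $\kappa=\infty$ by Proposition 3.2(a). Let $X=W$ and use the notation of Section 4.2. Since $\delta$ is monotone, there is a sequence of integers $n$ along which $\sqrt n\,\delta(2nm_0)\to\infty$.

Fix $R>0$. For large $n$, the inequality $|Y_n|\le3R\sqrt n$ implies $\tau_n\in[t_0,2nm_0]$. Every value of $f(\tau_n)$ on $\{2R\le Y_n/\sqrt n\le3R\}$ therefore exceeds every value on $\{|Y_n|\le R\sqrt n\}$ by at least $R\sqrt n\,\delta(2nm_0)$. On the latter event,
$$Z_n\le\frac{\exp\big(-R\sqrt n\,\delta(2nm_0)\big)}{\tilde P(2R\le Y_n/\sqrt n\le3R)}.$$
The denominator has a positive limit by the central limit theorem. As $R$ is arbitrary, $Z_n\to0$ in $\tilde P$-probability along the sequence.

Let $F_n=\{Z_n>1/2\}$. Then $Q_n(F_n)=1-\tilde E[Z_n;Z_n\le1/2]\ge1/2$. By Proposition 4.4(a), $\lim_bQ_b(F_n)=\tilde P(F_n)$, which tends to $0$ along the sequence. Proposition 4.3 gives $V(0)=\infty$.

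*Case (c).* Let $X=W$. For each $y>0$, choose $t>0$ so small that $Q_y(\tau_y>t)\ge1/2$. Propositions 4.4(b) and 4.3 give $V(0)=\infty$. $\square$

**Remark 4.6** Restricting to bounded rewards does not change $\Gamma$ or $\Gamma_W$. Replacing $g$ by $g\wedge n$ does not increase $J^*$, and the corresponding values increase to $V$ by monotone convergence.

## 5 Examples

**Example 5.1 The Critical Speed.** Let $\alpha,k,\gamma>0$, and suppose $\rho(t)=\alpha\pm kt^{-\gamma}$ for large $t$. Then $\kappa=0$ for $\gamma>1/2$ and $\kappa=\infty$ for $\gamma\le1/2$. Thus $\Gamma(D)$ is finite exactly when $\gamma>1/2$, whether impatience increases or decreases.

If instead $\rho(t)=\alpha\pm k/\sqrt{t\log\log t}$ for large $t$, the integrand in (3.1) is eventually $t^{-1}(\log t)^{-c^2/(2k^2)}$. Hence $\kappa=k\sqrt2$, and
$$\Gamma(D_s)\to e^{k\sqrt{2/\alpha}},\qquad\Gamma_W(D_s)\to e^{k/\sqrt\alpha}.$$

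**Example 5.2 An Uncertain Rate.** Let $D(t)=\int e^{-\beta t}\,\pi(d\beta)$, where $\pi$ is a probability measure on $[0,\infty)$ with finite mean. Then $\rho$ decreases to $\alpha=\min\operatorname{supp}\pi$.

If $\alpha=0$, then $\Gamma(D)$ is finite exactly when $\pi$ has an atom at $0$. Suppose instead that $\alpha>0$ and that $\pi[\alpha,\alpha+\epsilon]\ge\epsilon^p$ for some $p$ and all small $\epsilon$. For large $t$,
$$t\,\delta(t)\le\int_0^t\delta=-\log\big(e^{\alpha t}D(t)\big)\le1+p\log t.$$
So $\kappa=0$, $\Gamma(D)<\infty$ and $\Gamma(D_s)\to1$. In particular, for a rate uniformly distributed on an interval, two-point rules have a uniform guarantee if and only if the interval is bounded away from $0$.

**Example 5.3 Geometric Brownian Motion and Hyperbolic Discounting.** Let $dX=\mu X\,dt+\sigma X\,dW$ with constants $\mu$ and $\sigma>0$. Then $\sigma^{-1}\log X$ is a Brownian motion with drift $\nu=\mu/\sigma-\sigma/2$. Remove the drift by Girsanov's theorem and absorb the spatial factor of the density into the reward. This gives
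$$\Gamma_X(D)=\Gamma_W\big(e^{-\nu^2t/2}D(t)\big).$$
Suppose $\rho$ is eventually monotone and $0<2\alpha+\nu^2<\infty$. By Theorem 4.5(b), $\Gamma_X(D)$ is finite exactly when $\kappa<\infty$, and
$$\Gamma_X(D_s)\to\exp\big(\kappa/\sqrt{2\alpha+\nu^2}\big).$$

For $D(t)=(1+t)^{-p}$ with $p>0$, we have $\alpha=\kappa=0$. Thus $\Gamma_X(D)<\infty$ whenever $\nu\ne0$, although $\Gamma(D)=\infty$.

When $\nu=0$, however, $\Gamma_X(D)=\Gamma_W(D)=\infty$. Indeed, Brownian scaling shows that the reward (4.1) satisfies $g(n)\ge n^{2p}/E[\tau_1^{-p}]$, and the last expectation is finite. The law of the iterated logarithm gives $\sup_nn^2/(1+\tau_n)=\infty$ almost surely. For any $z$, stopping at the first $\tau_n$ with $D(\tau_n)g(n)\ge z$ therefore earns at least $z$.

**Example 5.4 An Oscillating Rate.** Let $\rho(t)=\alpha+\alpha(1+t)^{-1/4}\sin t$ with $\alpha>0$. Then $f$ is bounded, so $\Gamma(D)<\infty$ by (1.1), while $\kappa=\infty$. The monotonicity assumption in Theorem 4.5(b) therefore cannot simply be omitted.

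## 6 Concluding Remarks

With a constant rate, two harmonic constraints determine the value. With a rate converging to $\alpha>0$, the constraints at neighbouring rates control the time at which each level is reached. After tilting by $e^{-\alpha t}$, the worst fluctuations of this time about its typical value $t$ are of order $\sqrt{2t\log\log t/\alpha}$. A rule that consults the clock can wait for a favourable fluctuation, and each unit of fluctuation changes the logarithm of its reward by about $|\rho(t)-\alpha|$. The test (1.2) decides whether this advantage stays bounded.

For eventually monotone rates, Theorem 4.5 decides when $\Gamma(D)$ is finite and determines its limit for late starting dates. It does not evaluate a finite $\Gamma(D)$ for a fixed non-exponential $D$. For oscillating rates with a positive finite limit, we have proved only the sufficient condition of Theorem 3.3.
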